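# Strong Formulations of Multivariate Dominance Constraints with Fewer Variables, and Nearly Matching Worst-Case Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Armbruster and Luedtke showed that a multivariate first-order stochastic dominance constraint on finitely many scenarios has a mixed-integer formulation whose linear relaxation is the second-order constraint. When the outcome and the benchmark each have $N$ scenarios, their formulations use at least $N^2$ binary variables. They asked for an equally strong formulation with fewer variables, and expected it to need exponentially many constraints.

For fixed dimension and arbitrary probabilities, we give such a formulation with $O(N\log N)$ binary variables, $O(N^2\log\log N/\log N)$ variables in total, and polynomially many constraints. For fixed $0<\delta<1$, we give one with $N^{2-\delta}$ variables and $\exp(O(N^\delta\log N))$ constraints. These results are nearly optimal in the worst case. In every dimension $d\ge2$ there is an open set of equiprobable benchmarks for which an equally strong formulation needs $\Omega(N^2/\log N)$ variables if it has polynomially many constraints, and $\exp(\Omega(N^\delta))$ constraints if it has $N^{2-\delta}$ variables. If no strength is required of the relaxation, total size $O(N\log N)$ suffices in fixed dimension.

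**Keywords:** Stochastic dominance, stochastic programming, extended formulations

## 1 Introduction

A stochastic dominance constraint, introduced by Dentcheva and Ruszczyński (2003), controls risk by comparing the outcome of a decision with a benchmark. The resulting model is

$$\min_{x\in C}\ f(x)\quad\text{s.t.}\quad G(x)\succeq Y, \tag{1}$$

where $G(x)$ and $Y$ are random vectors in $\mathbb R^d$. We suppose that they have $N$ and $M$ scenarios, respectively. An accurate model needs many scenarios, so it matters how fast a formulation of (1) grows with $N$ and $M$.

Armbruster and Luedtke (2015) studied (1) for the first-order (FSD) and second-order (SSD) relations defined by expected utility. Extending the scalar results of Luedtke (2008), they gave a linear programming (LP) formulation of SSD with $NM$ auxiliary variables. Their Theorem 6 gives a mixed-integer programming (MIP) formulation of FSD, called FSD2, whose LP relaxation is exactly SSD. It has $NMd$ binary variables and about $NMd$ constraints. Their Theorem 7 lowers the number of binary variables to $N^2$ when $N=M$ and all scenarios are equally likely.

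We call a MIP formulation of FSD *strong* if its LP relaxation implies SSD. Armbruster and Luedtke conclude by asking for a strong formulation with fewer variables, and suggest that it is likely to need exponentially many constraints. Formulations with quadratically many variables remain the standard ones (see, e.g., Dai et al., 2023; Guéant, 2026). The scalar equiprobable case is an exception: there, sorting networks describe SSD with size $O(N\log N)$ (Goemans, 2015; Kaibel and Pashkovich, 2011). We know of no earlier answer to the question for $d\ge2$.

Our first contribution is a family of smaller formulations with the same integer solutions and the same relaxation as FSD2, in the space of the outcomes (Theorem 5). They apply for all $N$, $M$, $d$ and all probabilities. The table gives their sizes for $N=M$ and fixed $d$. Here $\eta>0$ and $0<\delta<1$ are fixed, and $k$ is a block size that the user chooses.

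| Formulation | Strong | Binary variables | All variables | Constraints |
|---|---|---|---|---|
| FSD2 | yes | $\Theta(N^2)$ | $\Theta(N^2)$ | $\Theta(N^2)$ |
| NET | no | $O(N\log N)$ | $O(N\log N)$ | $O(N\log N)$ |
| NET+SSD(1) | yes | $O(N\log N)$ | $O(N^2)$ | $O(N^2)$ |
| NET+SSD($k$), small $k$ | yes | $O(N\log N)$ | $O(N^2\log\log N/\log N)$ | $O(N^{2+\eta})$ |
| NET+SSD($k$), large $k$ | yes | $O(N\log N)$ | $N^{2-\delta}$ | $\exp(O(N^\delta\log N))$ |

Our second contribution is a nearly matching lower bound (Theorem 9). Let $d\ge2$ and $N=M$, with equal probabilities. For an open set of benchmarks, a strong formulation with $D$ variables and $m$ inequalities must satisfy

$$(D+1)\log_2(Nm)\ \ge\ \lfloor N^2/4\rfloor .$$

It also needs $\lfloor N^2/4\rfloor$ inequalities and $\log_2N!$ integer variables. Thus the prediction of Armbruster and Luedtke is correct in the worst case for every polynomial saving in variables, whereas a saving by a factor of order $\log N/\log\log N$ is possible at polynomial size. For an explicit class of benchmarks with repeated values, we also prove lower bounds for conic formulations (Theorem 8). The closest earlier lower bound on numbers of variables that we know is that of Conforti et al. (2020), for the convex hull of a union of two polytopes.

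In §2 we fix the setting. The formulations for SSD and FSD are in §3 and §4, and the lower bounds are in §5. We discuss what remains open in §6.

## 2 Preliminaries

### 2.1 Problem definition and assumptions

Let $\mathcal M=\{1,\dots,M\}$ and $\mathcal N=\{1,\dots,N\}$. The benchmark $Y$ equals $y^i\in\mathbb R^d$ in scenario $i\in\mathcal M$, which has probability $q_y(i)>0$. The random vector $W$ equals $w^j$ in scenario $j\in\mathcal N$, which has probability $q_w(j)>0$. Values may be repeated. The vector $w=(w^1,\dots,w^N)$ is variable, and is linked to (1) by requiring $G(x)\ge W$ in every scenario.

We write $W\succeq_1Y$ if $\mathbb E[u(W)]\ge\mathbb E[u(Y)]$ for all nondecreasing $u:\mathbb R^d\to\mathbb R$, and $W\succeq_2Y$ if this holds for all nondecreasing concave $u$. The positive linear relation $W\succeq_2^{\rm lin}Y$ of Dentcheva and Ruszczyński (2009) means that $c\cdot W\succeq_2c\cdot Y$ for all $c\ge0$. The corresponding sets of vectors $w$ satisfy

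$$\mathcal X_1\subseteq\mathcal X_2\subseteq\mathcal X_2^{\rm lin}\subseteq\mathbb R^{Nd}.$$

A *formulation* of a set is a system of constraints in $w$ and auxiliary variables whose feasible region projects onto that set. Unless stated otherwise, the constraints are linear. A MIP formulation of $\mathcal X_1$ is strong if its LP relaxation projects into $\mathcal X_2$. Bounds on variables count as inequalities. Our upper bounds count equations as constraints, while our lower bounds allow any number of equations.

**Notation and conventions.** Put $n=\min\{N,M\}$ and $L=(N+M)\log(2n)$. Logarithms are to base 2. Vector inequalities, maxima and positive parts are taken by component. The vectors $y^{\min}$ and $y^{\max}$ are the minimum and maximum of the $y^i$.

### 2.2 Characterizations by couplings

Define the transportation polytope

$$\Pi=\Big\{p\in\mathbb R_+^{\mathcal M\times\mathcal N}:\ \sum_jp_{ij}=q_y(i)\ \ \forall i,\quad \sum_ip_{ij}=q_w(j)\ \ \forall j\Big\}.$$

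We use the following consequences of the results of Strassen (1965).

**Theorem 1** (Armbruster and Luedtke, 2015, Corollaries 2 and 4).

1. *$w\in\mathcal X_2$ if and only if some $p\in\Pi$ satisfies $\sum_iy^ip_{ij}\le q_w(j)w^j$ for all $j$.*
2. *$w\in\mathcal X_1$ if and only if some $p\in\Pi$ satisfies $w^j\ge y^i$ whenever $p_{ij}>0$.*

Repeated values cause no difficulty: the mass of a pair of values can be divided among the corresponding pairs $(i,j)$ in proportion to $q_y(i)q_w(j)$. The linear system in part 1 is known as SSDLP.

## 3 A formulation for second-order stochastic dominance

SSDLP uses $p$ only through its row sums, its column sums and the vectors $\sum_iy^ip_{ij}$. We cut $p$ into blocks and keep only these quantities for each block. Trading a small block for an exhaustive description of it is in the spirit of the method of Arlazarov et al. (1970).

Fix $2\le k\le n$. Partition $\mathcal M$ into $\lceil M/k\rceil$ groups and $\mathcal N$ into $\lceil N/k\rceil$ groups, each of size at most $k$. A *block* is a product $B=I\times J$ of two groups. Let $K_B$ be the image of $\mathbb R_+^{B}$ under the linear map

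$$p\ \mapsto\ \Big(\big(\textstyle\sum_{j\in J}p_{ij}\big)_{i\in I},\ \big(\sum_{i\in I}p_{ij}\big)_{j\in J},\ \big(\sum_{i\in I}y^ip_{ij}\big)_{j\in J}\Big).$$

This is a polyhedral cone, which we describe by its facet inequalities and the equations of its span. Consider the system

$$(\alpha^B,\beta^B,v^B)\in K_B\qquad\text{for all blocks }B, \tag{2a}$$

$$\sum_B\alpha^B_i=q_y(i)\qquad\forall i\in\mathcal M, \tag{2b}$$

$$\sum_B\beta^B_j=q_w(j),\qquad \sum_Bv^B_j\le q_w(j)w^j\qquad\forall j\in\mathcal N. \tag{2c}$$

Each sum runs over the blocks in which the index occurs. We call this system SSD($k$), and let SSD(1) denote SSDLP.

**Theorem 2.** *For $2\le k\le n$, SSD($k$) is a formulation of $\mathcal X_2$. It has at most $4(d+2)NM/k$ auxiliary variables and at most $2NMk^{2(d+2)k}+M+(d+1)N$ constraints.*

*Proof.* The images of the blocks of a solution $p$ of SSDLP satisfy (2). Conversely, given a solution of (2), choose a nonnegative preimage in each block. The blocks partition $\mathcal M\times\mathcal N$, so these preimages form one matrix $p$. By (2b) and (2c), it solves SSDLP.

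There are at most $4NM/k^2\le NM$ blocks, each with at most $(d+2)k$ variables. The cone $K_B$ has at most $k^2$ generators and dimension $e\le(d+2)k$. A facet is determined by $e-1$ linearly independent generators that it contains. Hence $K_B$ has at most $k^{2(d+2)k}$ facets. Its span needs at most $(d+2)k\le k^{2(d+2)k}$ equations. Adding (2b) and (2c) gives the count. □

The facets can be listed by trying the subsets of generators used in the proof. For rational data, this takes time polynomial in the input length and $k^{(d+2)k}$.

## 4 Formulations for first-order stochastic dominance

The coupling in part 2 of Theorem 1 can be chosen with fewer than $N+M$ nonzero entries. We will encode its support by switching arcs on and off in a sparse network. Logarithmic encodings are a familiar way to save binary variables (Vielma and Nemhauser, 2011). The network also removes the $NM$ continuous variables.

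### 4.1 A routing network

We use the following result of Beneš (1964). For each power of two $\omega\ge2$, there is an acyclic directed graph with $\omega$ inputs, $\omega$ outputs and $O(\omega\log\omega)$ nodes and arcs, in which every bijection from inputs to outputs is realized by node-disjoint paths. Inputs have no entering arcs and outputs have no leaving arcs. The next lemma adapts the standard construction of generalized connectors from such graphs (see Thompson, 1978).

**Lemma 3.** *There is an acyclic directed graph $H$ with $O(L)$ nodes and arcs, a source for each $i\in\mathcal M$ and a sink for each $j\in\mathcal N$, with the following property. For every bipartite forest $E\subseteq\mathcal M\times\mathcal N$, there is a subgraph $H_E$ in which source $i$ reaches sink $j$ if and only if $(i,j)\in E$.*

*Proof.* Keep the smaller of $\mathcal M$ and $\mathcal N$ as one group. Split the other into $\lceil\max\{N,M\}/n\rceil$ groups of size at most $n$. Choose a power of two $\omega$ with $2n\le\omega<4n$.

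For each pair of groups $I\subseteq\mathcal M$ and $J\subseteq\mathcal N$, place three Beneš graphs in series. Identify the outputs of the first with the inputs of the second, and call these nodes $\rho_1,\dots,\rho_\omega$. Identify the outputs of the second with the inputs of the third, and call them $\tau_1,\dots,\tau_\omega$. Add the arcs $\rho_s\to\rho_{s+1}$ and $\tau_s\to\tau_{s+1}$ for $s<\omega$. Join the sources in $I$ to distinct inputs of the first graph, and join distinct outputs of the third graph to the sinks in $J$.

The resulting graph has size $O(L)$. No arc enters a source or leaves a sink, so each path stays within the part built for one pair $(I,J)$. We can therefore treat the pairs separately.

The forest $E'=E\cap(I\times J)$ has fewer than $2n\le\omega$ edges. Number them by $\lambda(e)$ so that edges with the same $i$ are consecutive. Number them again by $\lambda'(e)$ so that edges with the same $j$ are consecutive. Each $i$ incident to $E'$ then has an interval of nodes $\rho_s$, and each $j$ incident to $E'$ has an interval of nodes $\tau_s$. Retain only the following arcs, using node-disjoint paths within each Beneš graph:

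- a path from each such $i$ to the first node of its interval, and the arcs within that interval;
- a path from $\rho_{\lambda(e)}$ to $\tau_{\lambda'(e)}$ for each $e\in E'$;
- the arcs within the interval of each such $j$, and a path from its last node to $j$.

Source $i$ reaches exactly those middle paths whose edges are incident to $i$. The middle path of $(i,j)$ reaches sink $j$ and no other sink. This is the required property. □

### 4.2 A formulation of nearly linear size (NET)

Give each arc $e$ of $H$ a binary variable $\chi_e$ and a flow variable $\pi_e$. Give each node $u$ a vector of variables $\ell^u\in\mathbb R^d$. With $\Delta=y^{\max}-y^{\min}$, formulation NET is

$$\sum_{e\text{ leaving }u}\pi_e-\sum_{e\text{ entering }u}\pi_e=\begin{cases}q_y(i)&\text{if }u\text{ is source }i,\\-q_w(j)&\text{if }u\text{ is sink }j,\\0&\text{otherwise,}\end{cases} \tag{3a}$$

$$0\le\pi_e\le2\chi_e,\qquad \chi_e\in\{0,1\}\qquad\text{for all arcs }e, \tag{3b}$$

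$$\ell^{u'}\ge\ell^u-2(1-\chi_e)\Delta\qquad\text{for all arcs }e=(u,u'), \tag{3c}$$

$$\ell^u=y^i\ \text{ if }u\text{ is source }i,\qquad \ell^u\le w^j\ \text{ if }u\text{ is sink }j. \tag{3d}$$

**Theorem 4.** *NET is a formulation of $\mathcal X_1$ with $O(L)$ binary variables and $O(dL)$ variables and constraints. The projection of its LP relaxation contains $\mathcal X_2$.*

*Proof.* The counts follow from Lemma 3.

Suppose that (3) holds. Decompose $\pi$ into paths from sources to sinks, and let $p_{ij}$ be the total flow on the paths from $i$ to $j$. Then $p\in\Pi$. If $p_{ij}>0$, some path from $i$ to $j$ has $\chi_e=1$ on every arc. The vectors $\ell^u$ are nondecreasing along it, so $y^i\le w^j$. Theorem 1 gives $w\in\mathcal X_1$.

Now let $w\in\mathcal X_1$. The face of $\Pi$ on which $p_{ij}=0$ whenever $w^j\not\ge y^i$ is nonempty. Let $p$ be a vertex of this face. Its support $E$ is a forest, since otherwise $p$ could be perturbed in both directions around a cycle. Let $\chi$ indicate the arcs of $H_E$. For each $(i,j)\in E$, send $p_{ij}$ units along a path from $i$ to $j$ in $H_E$. No arc carries more than one unit, so (3a) and (3b) hold.

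Let $\ell^u$ be the maximum of $y^{\min}$ and those $y^i$ whose source reaches $u$ in $H_E$. These vectors lie between $y^{\min}$ and $y^{\max}$ and are nondecreasing along the arcs of $H_E$. This gives (3c). At source $i$ the vector is $y^i$. Every $j$ is incident to $E$, so at sink $j$ the vector is $\max\{y^i:(i,j)\in E\}\le w^j$. This gives (3d).

Finally, let $w\in\mathcal X_2$. By Theorem 1, $w^j\ge y^{\min}$ for all $j$. Set $\chi_e=1/2$ on every arc and route any vertex of $\Pi$ as above. Set $\ell^u=y^i$ at source $i$ and $\ell^u=y^{\min}$ at all other nodes. This solves the relaxation. □

### 4.3 A strong formulation with fewer variables (NET+SSD($k$))

Let NET+SSD($k$) consist of both systems, which share only the variables $w$.

**Theorem 5.** *For arbitrary $N$, $M$, $d$ and probabilities, and for $1\le k\le n$, NET+SSD($k$) is a formulation of $\mathcal X_1$ whose LP relaxation projects exactly onto $\mathcal X_2$. With absolute implied constants, it has*

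1. *$O(L)$ binary variables,*
2. *$O(dNM/k+dL)$ variables in total, and*
3. *$O(NMk^{2(d+2)k}+dL)$ constraints.*

*Proof.* The projection of the combined system is the intersection of the two projections. By Theorems 1, 2 and 4, this is $\mathcal X_1\cap\mathcal X_2=\mathcal X_1$ with integrality, and $\mathcal X_2$ without it. The counts add. □

The factors 2 in (3b) and (3c) serve only to make the relaxation equal to $\mathcal X_2$. Replacing them by 1 leaves the proof for binary $\chi$ unchanged and can only tighten the relaxation.

## 5 Lower bounds

In this section $N=M$ and $q_w(s)=q_y(s)=:q_s$ for all $s$. This is the case, for example, when the benchmark is the outcome of a reference decision. We study the slacks of selected valid inequalities at selected feasible points, following the approach of Yannakakis (1991).

### 5.1 Benchmarks containing a fan

Let $a,b\ge1$. An *$(a,b)$-fan* consists of

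- a set $J$ of $a$ scenarios in which the benchmark takes a common value $o$;
- $b$ other scenarios, which we number $1,\dots,b$;
- vectors $c_1,\dots,c_b\in\mathbb R^d$ such that, for $1\le i,t\le b$,

$$\gamma_{ti}:=c_t\cdot(y^i-o)>0\quad\Longleftrightarrow\quad i\ge t. \tag{4}$$

The fan is *positive* if every $c_t\ge0$. For $d\ge2$ and $N=a+b$, a positive fan is given by

$$y^i=(i,-1,0,\dots,0)\ \ (i\le b),\qquad y^j=0\ \ (j>b),\qquad c_t=(1,t-1,0,\dots,0). \tag{5}$$

Appendix A shows that large fans also arise when sampling from a distribution that has both an atom and a density part.

Call the elements of $\mathcal C=\{1,\dots,b\}\times J$ *cells*. The cells with second coordinate $j$ form *column* $j$. Let $y=(y^1,\dots,y^N)$ and $\varepsilon=\min_sq_s$. For a cell $(i,j)$, let $w(i,j)$ be obtained from $y$ by

$$\text{replacing } y^i \text{ with } y^i-\frac{\varepsilon}{q_i}(y^i-o),\qquad\text{and } y^j \text{ with } o+\frac{\varepsilon}{q_j}(y^i-o).$$

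This point is in $\mathcal X_2$. To see this, start from the diagonal coupling, subtract $\varepsilon$ from $p_{ii}$ and $p_{jj}$, and set $p_{ij}=p_{ji}=\varepsilon$. With equal probabilities, $w(i,j)$ just exchanges two entries of $y$, so it is also in $\mathcal X_1$.

For $A\subseteq J$ and $1\le t\le b$, define

$$S_{A,t}(i,j)=\begin{cases}(\gamma_{ti})^+&j\in A,\\(-\gamma_{ti})^+&j\notin A,\end{cases}$$

$$Z(A,t)=\{(i,j)\in\mathcal C:j\in A,\ i<t\}\ \cup\ \{(i,j)\in\mathcal C:j\notin A,\ i\ge t\}.$$

By (4), $S_{A,t}$ vanishes on $Z(A,t)$. In a column $j\in A$, it is positive exactly when $i\ge t$.

**Lemma 6.** *For each $A$ and $t$ there is an affine function $\sigma_{A,t}$, nonnegative on $\mathcal X_2$, such that $\sigma_{A,t}(y)=0$ and $\sigma_{A,t}(w(i,j))=S_{A,t}(i,j)$ for all cells. If the fan is positive, it is nonnegative on $\mathcal X_2^{\rm lin}$.*

*Proof.* Let $I_t=\{s\in\mathcal N:c_t\cdot(y^s-o)<0\}$ and $\kappa=(-c_t)^+$. The function

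$$u(z)=\min\{c_t\cdot(z-o),0\}+\kappa\cdot z$$

is concave and nondecreasing. Put

$$\psi(w)=\sum_{s\in I_t\cup A}q_s\,c_t\cdot(w^s-o)+\sum_{s\in\mathcal N}q_s\,\kappa\cdot w^s.$$

For $w\in\mathcal X_2$ we have $\psi(w)\ge\mathbb E[u(W)]\ge\mathbb E[u(Y)]=\psi(y)$. If $c_t\ge0$, then $\kappa=0$ and $u$ is a nondecreasing concave function of $c_t\cdot z$. In that case the same inequalities hold on $\mathcal X_2^{\rm lin}$.

Take $\sigma_{A,t}=(\psi-\psi(y))/\varepsilon$. Passing from $y$ to $w(i,j)$ does not change the second sum in $\psi$. Hence

$$\sigma_{A,t}(w(i,j))=\gamma_{ti}\big(\mathbf 1[j\in A]-\mathbf 1[\gamma_{ti}<0]\big)=S_{A,t}(i,j).\qquad\square$$

### 5.2 A dimension bound

The next lemma is the source of the trade-off. With few constraints, the functions $S_{A,t}$ for a typical $A$ must be assembled from pieces that each meet few columns. This forces many of the pieces to be linearly independent.

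**Lemma 7.** *Let $V$ be a linear space of functions on $\mathcal C$, and let $\mathcal U$ be a family of at most $\mu$ subsets of $\mathcal C$, where $\mu\ge1$. Suppose that every $S_{A,t}$ is a sum of elements of $V$, each supported in a member of $\mathcal U$ that is disjoint from $Z(A,t)$. Then*

$$\dim V\cdot\log(2b\mu)\ge ab.$$

*Proof.* Define the *width* of a set of cells as the number of columns it meets, and put $s=\log(2b\mu)$. Choose $A\subseteq J$ uniformly at random. For fixed $t$, the condition $(i,j)\notin Z(A,t)$ determines whether $j\in A$. A fixed set of width greater than $s$ is therefore disjoint from $Z(A,t)$ with probability less than $2^{-s}=1/(2b\mu)$. The same holds with $J\setminus A$ in place of $A$.

By the union bound, we can fix $A$ so that every member of $\mathcal U$ of width greater than $s$ meets both $Z(A,t)$ and $Z(J\setminus A,t)$, for all $t$.

Let $V_0$ be the span of the elements of $V$ whose supports have width at most $s$, and choose a basis of $V_0$ from among these elements. By the hypothesis and the choice of $A$, the space $V_0$ contains $S_{A,t}$ and $S_{J\setminus A,t}$ for all $t$.

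Fix a column $j$, and let $A'$ be whichever of $A$ and $J\setminus A$ contains $j$. The restrictions of $S_{A',1},\dots,S_{A',b}$ to this column form a triangular matrix with positive diagonal. Hence at least $b$ basis elements are nonzero on column $j$. There are $a$ columns, and each basis element is nonzero on at most $s$ of them. Thus $ab\le s\dim V_0\le s\dim V$. □

### 5.3 Linear and conic formulations

A *convex formulation* has variables $x\in\mathbb R^D$, which include $w$. It consists of linear equations and constraints $g_r(x)\in K_r$ for $r=1,\dots,m$, where $g_r$ is affine and $K_r$ is a finite-dimensional convex set.

We say that $K_r$ has *height at most* $h_r$ if every strictly increasing chain of its nonempty faces has at most $h_r+1$ members. We can take $h_r=1$ for a linear inequality, $h_r=2$ for a second-order cone of any dimension, and $h_r=h$ for the cone of positive semidefinite $h\times h$ matrices (Saunderson, 2020, §2.2).

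The use of chains of faces to limit conic formulations is due to Saunderson (2020), building on Averkov (2019). For linear constraints, Step 2 below is a fooling-set argument (see Fiorini et al., 2013).

**Theorem 8.** *Suppose that $N=M$, $q_w=q_y$, and the benchmark contains an $(a,b)$-fan. Let $\mathcal P$ contain $y$ and all the points $w(i,j)$. Assume either that $\mathcal P\subseteq\mathcal X_2$, or that the fan is positive and $\mathcal P\subseteq\mathcal X_2^{\rm lin}$. Then every convex formulation of $\mathcal P$ with $D$ variables and heights at most $h_1,\dots,h_m\ge1$ satisfies*

$$\sum_{r=1}^mh_r^2\ge ab\qquad\text{and}\qquad D\,\log\Big(2b\sum_{r=1}^m(ab+1)^{h_r-1}\Big)\ge ab.$$

*In particular, a linear formulation satisfies $m\ge ab$ and $D\log(2bm)\ge ab$.*

*Proof.* Choose feasible points $x^0$ and $x^e$, for $e\in\mathcal C$, that project to $y$ and $w(e)$. Let $V$ consist of the functions $e\mapsto\varphi(x^e-x^0)$, where $\varphi$ is a linear functional on $\mathbb R^D$. Then $\dim V\le D$.

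For $Z\subseteq\mathcal C$, let $F_r(Z)$ be the smallest face of $K_r$ that contains $g_r(x^0)$ and all $g_r(x^e)$ with $e\in Z$. Define

$$U_r(Z)=\{e\in\mathcal C:g_r(x^e)\notin F_r(Z)\}.$$

This set is disjoint from $Z$.

*Step 1: $S_{A,t}=\sum_rT_r$, where $T_r\in V$ is supported in $U_r(Z(A,t))$.*

Write $Z=Z(A,t)$, and regard $\sigma_{A,t}$ as a function of $x$ with linear part $\varphi$. Let $\bar x$ be the average of $x^0$ and the points $x^e$ with $e\in Z$. Then $\bar x$ is feasible and $\sigma_{A,t}(\bar x)=0$. A face of $K_r$ contains $g_r(\bar x)$ exactly when it contains the images of all the averaged points. Hence $F_r(Z)$ is the smallest face containing $g_r(\bar x)$, and it has this point in its relative interior (Rockafellar, 1970, §18).

Let $E_0$ be the space of directions that preserve the linear equations. Let $E_r$ be the space of directions that the linear part of $g_r$ maps to vectors parallel to the affine hull of $F_r(Z)$. If $\xi\in E_0\cap\dots\cap E_m$, then both points $\bar x\pm\theta\xi$ are feasible for small $\theta>0$. Since $\sigma_{A,t}$ is nonnegative at both, $\varphi(\xi)=0$.

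The annihilator of an intersection of subspaces is the sum of their annihilators. Therefore $\varphi=\varphi_0+\dots+\varphi_m$, where $\varphi_r$ vanishes on $E_r$. Every difference $x^e-x^0$ lies in $E_0$, and it lies in $E_r$ if $e\notin U_r(Z)$. By Lemma 6, the functions $T_r(e)=\varphi_r(x^e-x^0)$ for $r\ge1$ are as claimed.

*Step 2: the first inequality.*

For a cell $e=(t,j)$, put $Z_e=Z(\{j\},t)$. Since $S_{\{j\},t}(e)>0$, Step 1 gives an index $r$ with $e\in U_r(Z_e)$. Assign $e$ to one such $r$.

Suppose that $e_1,\dots,e_l$ are assigned to $r$, and that $e_s\in Z_{e_{s'}}$ whenever $s<s'$. Then

$$F_r(\emptyset)\subsetneq F_r(\{e_1\})\subsetneq\dots\subsetneq F_r(\{e_1,\dots,e_l\}),$$

so $l\le h_r$. Cells in one column satisfy this ordering condition when listed by increasing $t$. Cells in distinct columns satisfy it when listed by nonincreasing $t$. The cells assigned to $r$ therefore occupy at most $h_r$ columns, with at most $h_r$ cells in each. This gives $ab\le\sum_rh_r^2$.

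*Step 3: the second inequality.*

Suppose that $U_r(Z)$ is nonempty. Starting from the empty set, repeatedly add a cell of $Z$ that enlarges the face. This ends with a set $Z'\subseteq Z$ for which $F_r(Z')=F_r(Z)$. A cell of $U_r(Z)$ would enlarge the face once more, so $|Z'|\le h_r-1$.

For each $r$ there are thus at most $(ab+1)^{h_r-1}$ distinct nonempty sets $U_r(Z)$. By Step 1, Lemma 7 applies to $V$ and the family of all these sets. □

The theorem applies to $\mathcal P=\mathcal X_2$. With equal probabilities, it also applies to the relaxation of any strong formulation. For the benchmark (5) with $b=\lfloor N/2\rfloor$, a formulation of $\mathcal X_2$ by linear inequalities and second-order cones therefore needs $\Omega(N^2)$ of them. A semidefinite formulation needs $\Omega(N^2)$ matrix entries.

### 5.4 Equally likely scenarios

For linear constraints, the bounds do not depend on exact ties in the benchmark.

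**Theorem 9.** *Let $d\ge2$ and $N=M\ge2$, with all probabilities equal to $1/N$. There is a nonempty open set of benchmarks $y\in\mathbb R^{Nd}$, each with $N$ distinct values, for which the following hold.*

1. *Every linear system with $D$ variables and $m$ inequalities whose projection lies between $\mathcal X_1$ and $\mathcal X_2^{\rm lin}$ satisfies*
$$m\ge\lfloor N^2/4\rfloor\qquad\text{and}\qquad(D+1)\log(Nm)\ge\lfloor N^2/4\rfloor. \tag{6}$$
*This includes the LP relaxation of every strong formulation.*
2. *Every MIP formulation of $\mathcal X_1$ has at least $\log N!$ integer variables.*

The proof is in Appendix B. Part 1 follows by perturbing (5), and part 2 uses the midpoint argument of Lubin et al. (2017). We can now compare the upper and lower bounds.

**Corollary 10.** *Fix $d\ge2$ and let $N=M\to\infty$. In the worst case over benchmarks and probabilities, strong formulations satisfy the following.*

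1. *They need $\Omega(N^2)$ constraints and $\Omega(N\log N)$ integer variables, and one formulation attains both orders.*
2. *With polynomially many constraints, they need $\Omega(N^2/\log N)$ variables. For each fixed $\eta>0$, there is one with $O(N^{2+\eta})$ constraints and $O(N^2\log\log N/\log N)$ variables.*
3. *For fixed $0<\delta<1$, with at most $N^{2-\delta}$ variables, $\exp(\Omega(N^\delta))$ constraints are necessary and $\exp(O(N^\delta\log N))$ are sufficient.*

*All the upper bounds are attained with $O(N\log N)$ binary variables.*

*Proof.* The lower bounds follow from Theorem 9. For the upper bounds, apply Theorem 5. In part 1, take $k=1$. In part 2, take

$$k=\left\lfloor\frac{\eta\log N}{2(d+2)\log\log N}\right\rfloor.$$

For large $N$ we have $2\le k\le\log N$, so $k^{2(d+2)k}\le N^\eta$. In part 3, take $k=\lceil C_dN^\delta\rceil$ with a sufficiently large constant $C_d$, and use $N\log N=o(N^{2-\delta})$. □

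## 6 Concluding remarks

For $N=M$ and fixed $d\ge2$, an FSD constraint can be formulated with size $O(N\log N)$. Requiring the relaxation to imply SSD raises the worst-case number of constraints to $\Theta(N^2)$. A strong formulation can have subquadratically many variables, and Corollary 10 determines the worst-case price of this saving up to a logarithmic factor in the exponent.

That factor remains open. At polynomial size, it leaves a gap of $\log\log N$ between the two bounds on the number of variables. The trade-off is also proved only for benchmarks that contain a fan or lie close to (5). We do not know whether it holds for typical samples from a density, and we have not determined the optimal sizes when $M$ is much larger than $N$.

Finally, our results concern formulation size, and we have not tested the formulations numerically. NET uses big-M constraints, and SSD($k$) saves variables only when $k$ is large compared with $d$. Whether either construction shortens solution times is a separate question.

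## A Existence of fans

Suppose that $a$ benchmark values equal $o$, and that $2b$ other values lie on pairwise distinct lines through $o$. We show that the benchmark contains an $(a,b)$-fan.

Under a generic linear map $P:\mathbb R^d\to\mathbb R^2$, the $2b$ differences $y^i-o$ remain pairwise linearly independent and have nonzero second coordinates. After negating $P$ if necessary and renumbering, $b$ of them satisfy

$$P(y^i-o)=\lambda_i(\theta_i,-1),\qquad\lambda_i>0,\qquad\theta_1<\dots<\theta_b.$$

Choose $\theta_0<\theta_1$ and put $c_t=P^{\mathsf T}(1,\theta_{t-1})$. Then $\gamma_{ti}=\lambda_i(\theta_i-\theta_{t-1})$, which gives (4).

For example, fix a mixture, with positive weights, of a point mass and a distribution with a density on $\mathbb R^d$, where $d\ge2$. Draw the benchmark values independently from it. The samples from the density almost surely lie on distinct lines through the atom. With probability tending to one, Theorem 8 therefore applies with $a,b=\Omega(N)$.

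## B Proof of Theorem 9

Let $y^*$ be the benchmark (5) with $b=\lfloor N/2\rfloor$ and $a=N-b$. Then $ab=\lfloor N^2/4\rfloor$ and $2b\le N$. We show that part 1 holds throughout a neighborhood of $y^*$, and that part 2 holds whenever the values are distinct. The benchmarks with distinct values in that neighborhood form the required open set.

*Part 1.* Keep the vectors $c_t$ and the index sets $J$ and $I_t$ of $y^*$ fixed. For any benchmark $y$, define

$$\sigma^y_{A,t}(w)=\sum_{s\in I_t\cup A}c_t\cdot w^s-\beta,$$

where $\beta$ is the sum of the $l=|I_t\cup A|$ smallest numbers $c_t\cdot y^s$. This function is nonnegative on $\mathcal X_2^{\rm lin}$. That is clear if $l=0$. Otherwise, let $\theta$ be the $l$th smallest of these numbers. For $w\in\mathcal X_2^{\rm lin}$,

$$\sum_{s\in I_t\cup A}(c_t\cdot w^s-\theta)\ \ge\ \sum_{s\in\mathcal N}\min\{c_t\cdot w^s-\theta,0\}\ \ge\ \sum_{s\in\mathcal N}\min\{c_t\cdot y^s-\theta,0\}\ =\ \beta-l\theta.$$

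Moreover, $\sigma^y_{A,t}$ vanishes at some rearrangement of $y$, and every rearrangement belongs to $\mathcal X_1$.

Let $S^y$ be the matrix indexed by pairs $(A,t)$ and cells $(i,j)$, whose entry is the value of $\sigma^y_{A,t}$ at $y$ with entries $i$ and $j$ exchanged. This matrix depends continuously on $y$. At $y^*$, the set $I_t\cup A$ indexes $l$ smallest numbers, so $\sigma^{y^*}_{A,t}$ is the function of Lemma 6. The rows of $S^{y^*}$ are therefore the $S_{A,t}$.

Take a linear system as in part 1 for the benchmark $y$, and lift each exchanged vector to a feasible point. Let $T$ be the $m\times ab$ matrix of slacks of the inequalities at these points. Its rows are values of affine functions on $\mathbb R^D$, so $\operatorname{rank}T\le D+1$. Each $\sigma^y_{A,t}$ has minimum zero over the system. By LP duality, it agrees on the feasible region with a nonnegative combination of the slacks. Hence

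$$S^y=RT,\qquad R\ge0,\quad T\ge0.$$

Rescale so that every nonzero row of $T$ sums to one, and set to zero the columns of $R$ that belong to zero rows of $T$. Each entry of $R$ is then at most the corresponding row sum of $S^y$. Near $y^*$ we have $S^y\ne0$, so $m\ge1$.

Suppose that part 1 fails along a sequence $y\to y^*$. Failure of either inequality in (6) bounds $m$ in terms of $N$. Pass to a subsequence on which the same inequality fails, both $m$ and $\rho=\operatorname{rank}T$ are constant, and $R$ and $T$ converge. Then

$$m<ab\qquad\text{or}\qquad\rho\log(2bm)<ab. \tag{7}$$

In the limit, $S^{y^*}=R^*T^*$ with $R^*,T^*\ge0$ and $\operatorname{rank}T^*\le\rho$.

By nonnegativity, a row of $T^*$ that has a positive coefficient in $S_{A,t}$ vanishes on $Z(A,t)$. Apply Lemma 7 to the row space of $T^*$ and the supports of its rows. This gives $\rho\log(2bm)\ge ab$.

For each cell $e=(t,j)$, some row used in $S_{\{j\},t}$ is positive at $e$ and vanishes on $Z_e=Z(\{j\},t)$. Any two distinct cells satisfy $e\in Z_{e'}$ or $e'\in Z_e$, so these rows are distinct. This gives $m\ge ab$. Both alternatives in (7) are thus impossible.

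*Part 2.* Suppose that the $y^i$ are distinct and that a formulation has fewer than $\log N!$ integer variables. Lift the $N!$ rearrangements of $y$ to feasible points. The integer coordinates of two of these points agree modulo 2, so their midpoint is feasible. Hence the midpoint $w$ of two distinct rearrangements belongs to $\mathcal X_1$.

By Theorem 1, the corresponding $W$ can be coupled with $Y$ so that $W\ge Y$. Their means are equal, so $W$ and $Y$ have the same distribution. But strict convexity gives $\sum_j\|w^j\|^2<\sum_i\|y^i\|^2$, a contradiction. □
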